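\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\jt}{\widetilde{\jmath}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A short convergence proof for collective multigrid\\ in optimal control under uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note, we give a short and self-contained proof of the theorem of Ciaramella, Nobile and Vanzan on the spectrum and the convergence of a two-level collective multigrid method for optimal control under uncertainty. Separating the coarse nodes from the remaining ones reduces the analysis to one $2\times2$ matrix. This matrix is singular, so its spectrum is read from its trace. The trace is a finite Blaschke product evaluated at an eigenvalue of the smoother, and convergence follows at once. The proof needs neither a Jordan decomposition nor the aliasing formulae for the transfer operators.

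As a by-product, we show that with damping parameter $1/2$ the two-level convergence factor is at most $3/4$, whatever the mesh size, the regularization parameter and the samples.
\end{abstract}

\noindent\textbf{Keywords:} collective smoothers, two-level methods, optimal control under uncertainty

\noindent\textbf{MSC Classification:} 65N55, 65F10, 65K10

\section{Introduction}\label{sec:intro}

This note concerns a two-level iteration for the saddle-point system
\begin{equation}\label{eq:system}
S\mathbf{z}=\mathbf{g},\qquad
S=\begin{pmatrix}
\widetilde B & B\\
B & \widetilde B & \ddots\\
 & \ddots & \ddots & B\\
 & & B & \widetilde B
\end{pmatrix},
\end{equation}
whose blocks $\widetilde B,B\in\mathbb{R}^{2N\times 2N}$ are specified in Section~\ref{sec:model}. It is the optimality system of a control problem for a one-dimensional diffusion equation with a random coefficient, sampled $N$ times. Each block row belongs to one mesh node, which carries $N$ state and $N$ adjoint unknowns. A \emph{collective} smoother updates all the unknowns of a node together.

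For deterministic control problems, collective smoothers have been studied by local Fourier analysis \cite{BKK,HL}, and convergence rates independent of the mesh size and of the regularization parameter were obtained in \cite{TZ}. Ciaramella, Nobile and Vanzan \cite{CNV} developed a collective multigrid solver for problems with uncertain inputs. Their main theorem \cite[Section~3.1]{CNV} lists the eigenvalues of the two-level iteration matrix $T$ for \eqref{eq:system} and states that $\rho(T)<1$. Their proof, the only one we know, inverts $\widetilde B$ explicitly and finds the Jordan form of $C=\widetilde B^{-1}B$. It then combines eigenvectors and generalized eigenvectors of $C$ with sine vectors, follows each factor of $T$ through four families of invariant subspaces, and computes the eigenvalues of the resulting $4\times4$ and $2\times2$ blocks.

Here we obtain the whole theorem from one determinant and two traces of $2\times2$ matrices. The reason is that the smoother exchanges the even and the odd nodes. In suitable coordinates, one smoothing step is a swap of two entries multiplied by an eigenvalue $\delta$ of the smoother, so that $n$ steps amount to the factor $\delta^n$ and at most one swap. The nonzero eigenvalues of $T$ turn out to be
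\[
\delta^n\quad(n\text{ even}),\qquad\qquad
\delta^n\,\frac{\delta-\beta}{1-\beta\delta}\quad(n\text{ odd}),
\]
with $0<\beta<1$. The last fraction maps the unit disc into itself, and this gives convergence for real and nonreal $\delta$ alike. No result of \cite{CNV} is used.

The reductions that we employ have well-known precedents. The even--odd (red--black) ordering is classical in the theory of SOR \cite{Young}, where Golub and de Pillis \cite{GdP} combined it with a singular value decomposition. It is also the basis of the two-color Fourier analysis of Kuo and Chan \cite{KC}, which includes multigrid methods. The passage from a block method to scalar methods with a complex parameter appears in \cite{VV,Kirby} for Runge--Kutta systems. In \cite{Kirby} it is done by diagonalization; since $C$ is defective for $N\ge2$, we triangularize instead. For $N=1$, the eigenvalues of the smoother are computed from the determinant of a pencil in \cite{HL}, as in our Lemma~\ref{lem:C}. Finally, the two-level spectrum for the scalar Poisson equation is classical, see \cite{Hackbusch,Kaya}. Our contribution is to combine these tools so that the eigenvalues appear as Blaschke products, a form that we have not met in the literature.

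Section~\ref{sec:model} describes the model problem. Section~\ref{sec:scheme} defines the two-level scheme, proves the theorem, and then adds a uniform bound for the damped smoother. Section~\ref{sec:conclusion} concludes.

\section{A linear-quadratic model problem under uncertainty}\label{sec:model}

Let $\nu>0$, and let $\eta_1,\dots,\eta_N>0$, $N\ge1$, be samples of the diffusion coefficient. The problem analyzed in \cite{CNV} is to minimize
\[
\frac1{2N}\sum_{k=1}^N\|y_k-y_d\|_{L^2(0,1)}^2+\frac\nu2\|u\|^2_{L^2(0,1)}
\quad\text{subject to}\quad -\eta_ky_k''=f+u,\quad y_k(0)=y_k(1)=0 .
\]
We use finite differences on $N_h=2m+1$ interior nodes, $m\ge1$, with $h=1/(N_h+1)$. (In \cite{CNV}, $N_h+1$ is a power of two, but only its parity matters.) The discrete negative Laplacian is $A=h^{-2}(2I-H)$, where $H\in\mathbb{R}^{N_h\times N_h}$ has ones on the two diagonals adjacent to the main one and zeros elsewhere. Throughout, $I$ is an identity matrix of the appropriate size. The eigenvalues of $H$, with eigenvectors $(\sin(lj\pi h))_{l=1}^{N_h}$, are
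\begin{equation}\label{eq:mu}
\mu_j=2\cos(j\pi h),\qquad j=1,\dots,N_h .
\end{equation}

The discrete optimality conditions read
\[
\mathbf{y}_k+\eta_kA\mathbf{p}_k=\mathbf{y}_d,\qquad
\eta_kA\mathbf{y}_k-\mathbf{u}=\mathbf{f},\qquad
\nu\mathbf{u}=\frac1N\sum_{k=1}^N\mathbf{p}_k .
\]
Eliminating $\mathbf{u}$, dividing by $N$ and grouping the unknowns by node gives \eqref{eq:system}, that is,
\begin{equation}\label{eq:blocks}
S=I\otimes\widetilde B+H\otimes B,\qquad
\widetilde B=\begin{pmatrix}\frac1NI&D\\ D&-\frac{\one\one^\top}{\nu N^2}\end{pmatrix},\qquad
B=-\frac12\begin{pmatrix}0&D\\ D&0\end{pmatrix},
\end{equation}
with $D=\frac{2}{h^2N}\diag(\eta_1,\dots,\eta_N)$ and $\one=(1,\dots,1)^\top\in\mathbb{R}^N$.

\section{Two-level collective scheme}\label{sec:scheme}

The undamped collective Jacobi smoother has the iteration matrix
\[
\G=I-(I\otimes\widetilde B)^{-1}S=-H\otimes C,\qquad C:=\widetilde B^{-1}B .
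\]
The coarse mesh consists of the $m$ even nodes. Let $\widetilde P\in\mathbb{R}^{N_h\times m}$ be linear interpolation and $P=\widetilde P\otimes I$. The full weighting restriction $R$ is a nonzero multiple of $P^\top$, and the coarse matrix is $S_c=RSP$. With $n_1$ pre-smoothing and $n_2$ post-smoothing steps, $n:=n_1+n_2\ge1$, the two-level iteration matrix is\footnote{In the arXiv version of \cite{CNV}, the letters $R$ and $P$ are interchanged in this formula. The dimensions dictate the order used here.}
\begin{equation}\label{eq:T}
T=\G^{n_2}(I-PS_c^{-1}RS)\,\G^{n_1}.
\end{equation}
The invertibility of $\widetilde B$ and $S_c$ is proved below.

Since $S=(I\otimes\widetilde B)(I-\G)$ and $P^\top(I\otimes\widetilde B)=(I\otimes\widetilde B)P^\top$, both $\widetilde B$ and the scaling of $R$ cancel in $S_c^{-1}RS$. Thus $S_c$ is invertible exactly when $P^\top(I-\G)P$ is, and
\begin{equation}\label{eq:TT}
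T=\TT(\G,P),\qquad
\TT(X,Y):=X^{n_2}\Bigl(I-Y\bigl[Y^\top(I-X)Y\bigr]^{-1}Y^\top(I-X)\Bigr)X^{n_1}.
\end{equation}

\subsection{Convergence analysis}

We first find the eigenvalues of $C$, without computing $C$ itself.

\begin{lemma}[Eigenvalues of $C$]\label{lem:C}
Let $\vb:=(\nu N^3)^{-1/2}D^{-1}\one$ and $\tau:=\|\vb\|_2$. The matrix $\widetilde B$ is invertible, and the eigenvalues of $C$, with algebraic multiplicity, are
\[
\lambda_i=-\frac1{2(1-w_i)},\qquad (w_1,\dots,w_{2N})=(0,\dots,0,\mathrm{i}\tau,-\mathrm{i}\tau).
\]
In particular, $|\lambda_i|\le\frac12$.
\end{lemma}

\begin{proof}
For $w\in\mathbb{C}$, the Schur complement of the upper left block of
\[
\widetilde B+2(1-w)B=\begin{pmatrix}\frac1NI&wD\\ wD&-\frac{\one\one^\top}{\nu N^2}\end{pmatrix}
\]
is $-ND(w^2I+\vb\vb^\top)D$. Hence
\[
\det\bigl(\widetilde B+2(1-w)B\bigr)=(-1)^N(\det D)^2\,w^{2N-2}(w^2+\tau^2).
\]
Taking $w=1$ shows that $\det\widetilde B\ne0$. The left-hand side therefore equals $\det\widetilde B\,\prod_{i=1}^{2N}\bigl(1+2(1-w)\lambda_i\bigr)$, and it remains to compare the $2N$ roots of the two sides.
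\end{proof}

With $r=\tau^2/(1+\tau^2)$, the last two eigenvalues take the form $-\frac12\bigl(1-r\pm\mathrm{i}\sqrt{r(1-r)}\bigr)$ used in \cite{CNV}. Next, we evaluate \eqref{eq:TT} for two fine unknowns and one coarse unknown.

\begin{lemma}[The $2\times2$ case]\label{lem:two}
Let $0<x<1$ and $\delta\in\mathbb{C}$ with $|\delta|<1$. Set
\[
F:=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\qb:=\begin{pmatrix}1\\x\end{pmatrix},\qquad
\beta:=\frac{\qb^\top F\qb}{\qb^\top\qb}=\frac{2x}{1+x^2},\qquad
b:=\frac{\delta-\beta}{1-\beta\delta}.
\]
Then $|b|<1$, the matrix $\TT(\delta F,\qb)$ is well defined, and its eigenvalues are $0$ and
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\delta^n&\text{if $n$ is even},\\ \delta^n\,b&\text{if $n$ is odd}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Since $0<\beta<1$, we have $\qb^\top(I-\delta F)\qb=(1+x^2)(1-\beta\delta)\ne0$, and $|b|<1$ because
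\begin{equation}\label{eq:disc}
|1-\beta\delta|^2-|\delta-\beta|^2=(1-\beta^2)(1-|\delta|^2)>0 .
\end{equation}
By definition,
\[
\TT(\delta F,\qb)=\delta^nF^{n_2}KF^{n_1},\qquad
K:=I-\frac{\qb\,\qb^\top(I-\delta F)}{\qb^\top(I-\delta F)\qb}.
\]
This matrix is singular, as $K\qb=0$. Its eigenvalues are thus $0$ and its trace $\delta^n\tr(KF^n)$. Now \eqref{eq:kappa} follows from $F^2=I$ and
\begin{equation}\label{eq:traces}
\tr K=1,\qquad \tr(KF)=-\frac{\qb^\top(F-\delta I)\qb}{\qb^\top(I-\delta F)\qb}=b .
\end{equation}
\end{proof}

We can now prove the theorem of \cite{CNV}. As there, we write
\[
\delta_{ji}:=-\mu_j\lambda_i,\qquad \jt:=N_h+1-j,\qquad
c_j:=\cos\frac{j\pi h}2,\qquad s_j:=\sin\frac{j\pi h}2 .
\]

\begin{theorem}[Two-level spectrum and convergence]\label{thm:main}
The matrix $S_c$ is invertible. The eigenvalues of $T$, with algebraic multiplicity, are $2N(m+1)$ zeros together with
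\begin{equation}\label{eq:spectrum}
\kappa_{ji}=\frac{c_j^4(1-\delta_{ji})\,\delta_{\jt i}^{\,n}+s_j^4(1-\delta_{\jt i})\,\delta_{ji}^{\,n}}
{c_j^4(1-\delta_{ji})+s_j^4(1-\delta_{\jt i})},\qquad j=1,\dots,m,\quad i=1,\dots,2N .
\end{equation}
Moreover, $\rho(T)\le\cos^n(\pi h)<1$, so the two-level iteration converges.
\end{theorem}

\begin{proof}
Let $E\in\mathbb{R}^{(m+1)\times m}$ assign to each odd node the mean of the values at its two even neighbours, boundary values being zero. Listing the even nodes first, we have
\begin{equation}\label{eq:evenodd}
H=2\begin{pmatrix}0&E^\top\\E&0\end{pmatrix},\qquad
\widetilde P=\begin{pmatrix}I\\E\end{pmatrix}.
\end{equation}
Take a singular value decomposition $E=U\Sigma V^\top$, with singular values $x_1\ge\dots\ge x_m$. The orthogonal changes of basis $\diag(V,U)$ on the fine mesh and $V$ on the coarse mesh replace $E$ by $\Sigma$ in \eqref{eq:evenodd}. Pairing the $j$-th even with the $j$-th odd coordinate, we may therefore assume that
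\[
H=\diag(2x_1F,\dots,2x_mF,0),\qquad
\widetilde P=\begin{pmatrix}\diag(\qb_1,\dots,\qb_m)\\0\end{pmatrix},\qquad
\qb_j:=\begin{pmatrix}1\\x_j\end{pmatrix}.
\]
As $F$ has eigenvalues $\pm1$, comparison with \eqref{eq:mu} gives $x_j=\mu_j/2=\cos(j\pi h)\in(0,1)$. Up to a permutation of the unknowns, $(\G,P)$ now splits into the $m$ uncoupled pairs
\[
(-\mu_jC\otimes F,\ I\otimes\qb_j),\qquad j=1,\dots,m,
\]
and $2N$ leftover fine coordinates on which $\G$, and hence $T$, vanishes.

Choose a basis of $\mathbb{C}^{2N}$ in which $C$ is upper triangular. This leaves $I\otimes\qb_j$ and $I\otimes\qb_j^\top$ unchanged, and makes $-\mu_jC\otimes F$ block upper triangular with diagonal blocks $\delta_{ji}F$. Sums, products and inverses preserve the block triangular form and act separately on each diagonal block. By Lemma~\ref{lem:C}, $|\delta_{ji}|\le x_j<1$, so Lemma~\ref{lem:two} applies with $x=x_j$ and $\delta=\delta_{ji}$. Consequently, $P^\top(I-\G)P$ is triangular with nonzero diagonal, so $S_c$ is invertible, and each diagonal block $\TT(\delta_{ji}F,\qb_j)$ of $T$ contributes the eigenvalues $0$ and $\kappa$ of \eqref{eq:kappa}. Since $|\kappa|\le|\delta_{ji}|^n\le\cos^n(\pi h)$, the bound on $\rho(T)$ follows.

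It remains to recognize $\kappa$ in \eqref{eq:spectrum}. We have $\delta_{\jt i}=-\delta$ and $c_j^4/s_j^4=(1+x)^2/(1-x)^2=(1+\beta)/(1-\beta)$, whence
\[
\kappa_{ji}=\delta^n\,\frac{(-1)^n(1+\beta)(1-\delta)+(1-\beta)(1+\delta)}{2(1-\beta\delta)}=\kappa .\qedhere
\]
\end{proof}

\begin{remark}[Nonreal eigenvalues]
In \cite{CNV}, the inequality $\rho(T)<1$ is inferred directly from \eqref{eq:spectrum} and $|\delta_{ji}|,|\delta_{\jt i}|<1$. For real $\delta_{ji}$ this is immediate, because \eqref{eq:spectrum} is then a convex combination of $\delta_{ji}^n$ and $\delta_{\jt i}^n$. For $i=2N-1,2N$ the weights are not real, and \eqref{eq:disc} supplies the justification.
\end{remark}

\begin{remark}[Sharpness]\label{rem:sharp}
If $N\ge2$, then $\delta_{11}=x_1$, and the corresponding value of $b$ is $-x_1$. Hence $\rho(T)=\cos^n(\pi h)$ for even $n$, and $\rho(T)\ge\cos^{n+1}(\pi h)$ for odd $n$. Without damping, the convergence factor thus tends to one as $h\to0$.
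\end{remark}

\subsection{A uniform bound for the damped smoother}

The proof of Theorem~\ref{thm:main} is complete, and what follows is a complement. The experiments of \cite{CNV} use the damping parameter $1/2$ and do not show the deterioration described in Remark~\ref{rem:sharp}. For the model problem, the two traces \eqref{eq:traces} explain why.

\begin{corollary}[Robustness with damping]\label{cor:damped}
Let $T_{1/2}$ be the matrix \eqref{eq:T} with the smoother $\frac12(I+\G)$ in place of $\G$. For all $m$, $\nu$, $N$ and $\eta_1,\dots,\eta_N$,
\[
\rho(T_{1/2})\le\frac1{2^n}+\frac{n^n}{(n+1)^{n+1}}\le\frac34 .
\]
\end{corollary}

\begin{proof}
We use the same bases as before. The leftover coordinates give the eigenvalue $2^{-n}$. Each $2\times2$ diagonal block is singular and has trace $2^{-n}\tr\bigl(K(I+\delta F)^n\bigr)$. By \eqref{eq:traces} and the identity $(I+\delta F)^n=(1+\delta)^n\frac{I+F}2+(1-\delta)^n\frac{I-F}2$, this trace equals
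\[
\frac{1+b}2\Bigl(\frac{1+\delta}2\Bigr)^n+\frac{1-b}2\Bigl(\frac{1-\delta}2\Bigr)^n .
\]
Lemma~\ref{lem:C} gives $\delta=x/(1-w)$ with $\operatorname{Re}w=0$, so $|\delta|\le x$ and $|1-\delta|=|1-x-w|/|1-w|\le1$. As $|b|<1$, the second term has modulus at most $2^{-n}$. Further,
\[
|1+b|=\frac{(1-\beta)|1+\delta|}{|1-\beta\delta|}\le\frac{(1-\beta)(1+x)}{1-\beta x}=1-x .
\]
The first term is therefore bounded in modulus by $(1-t)t^n$ with $t=(1+x)/2$. The maximum of this function on $[0,1]$ is $n^n/(n+1)^{n+1}\le\frac14$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have derived the spectrum and the convergence of the two-level collective method of \cite{CNV} from one determinant and two traces. The argument covers every number of samples and of smoothing steps at once, gives the multiplicities, and yields a parameter-independent bound for the damped method. Like the original theorem, it concerns two levels and one space dimension. It relies on the fact that the same matrix $E$ describes both the smoother and the interpolation in \eqref{eq:evenodd}, which is no longer the case for standard coarsening in higher dimensions.

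\begin{thebibliography}{99}

\bibitem{BKK}
A.~Borz\`i, K.~Kunisch, D.~Y.~Kwak,
Accuracy and convergence properties of the finite difference multigrid solution of an optimal control optimality system,
\emph{SIAM J. Control Optim.} 41(5) (2003), 1477--1497.

\bibitem{CNV}
G.~Ciaramella, F.~Nobile, T.~Vanzan,
A multigrid solver for PDE-constrained optimization with uncertain inputs,
\emph{J. Sci. Comput.} 101 (2024), article 13; arXiv:2302.13680.

\bibitem{GdP}
G.~H.~Golub, J.~E.~de Pillis,
Toward an effective two-parameter SOR method,
in \emph{Iterative Methods for Large Linear Systems} (D.~R.~Kincaid, L.~J.~Hayes, eds.), Academic Press, 1990.

\bibitem{Hackbusch}
W.~Hackbusch,
\emph{Multi-Grid Methods and Applications}, Springer, 1985.

\bibitem{HL}
Y.~He, J.~Liu,
Smoothing analysis of two robust multigrid methods for elliptic optimal control problems,
arXiv:2203.13066 (2022).

\bibitem{Kaya}
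A.~Kaya,
Multigrid as an exact solver,
arXiv:2101.12005 (2021).

\bibitem{Kirby}
R.~C.~Kirby,
On the convergence of monolithic multigrid for implicit Runge--Kutta time stepping of finite element problems,
arXiv:2304.14879 (2023).

\bibitem{KC}
C.-C.~J.~Kuo, T.~F.~Chan,
Two-color Fourier analysis of iterative algorithms for elliptic problems with red/black ordering,
\emph{SIAM J. Sci. Stat. Comput.} 11(4) (1990), 767--793.

\bibitem{TZ}
S.~Takacs, W.~Zulehner,
Convergence analysis of multigrid methods with collective point smoothers for optimal control problems,
\emph{Comput. Vis. Sci.} 14 (2011), 131--141.

\bibitem{VV}
J.~Van lent, S.~Vandewalle,
Multigrid methods for implicit Runge--Kutta and boundary value method discretizations of parabolic PDEs,
\emph{SIAM J. Sci. Comput.} 27(1) (2005), 67--92.

\bibitem{Young}
D.~M.~Young,
\emph{Iterative Solution of Large Linear Systems}, Academic Press, 1971.

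\end{thebibliography}

\end{document}
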